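\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Keep the Last Leaf: A Short Proof of\\
Exact Repair Feasibility for Generative Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the catalog of a generative recommender grows, the identifiers given to
new items decide both which prefixes enter the beam and which items compete
with a target. \citet{zhao2026} determined exactly how many new items can be
admitted while a prescribed beam state is reached and the target is returned.
Their proof finds the best attainable rank of the target by matching lower
bounds with a staged construction. We prove the full theorem with one exchange
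and one count. A prefix that needs support may as well be supported by its
lowest-ranked leaf. Once these leaves are fixed, the support constraints
disappear, and the theorem only says that enough leaves remain to be deleted.
Necessity, sufficiency and an explicit assignment follow together. The same
argument applies to beams that branch at any depth.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A generative recommender decodes an item's identifier token by token
\citep{rajput2023}, usually by beam search restricted to the catalog. A newly
admitted item can therefore be missed because of where the new identifiers
were placed. Two questions follow: can some placement retrieve it without
moving any old item, and how is that placement found?

Assignment methods such as JTM \citep{zhu2019} and DREAM \citep{guan2026}
select identifiers from model scores. \citet{zhao2026} consider all legal
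assignments at once. Their main theorem answers both questions, for a given
beam state and target leaf, through explicit inequalities on the number of
new items.

The difficulty is that the requirements interact. Each new prefix in the beam
needs an occupied leaf, and that leaf may outrank the target. The original
proof, the only earlier one known to us, carries this interaction through a
rank minimization problem, once for the lower bounds and again for the
construction that attains them.

We remove the interaction before counting anything. Moving a supporting item
to the last leaf under its prefix preserves the beam and the catalog size,
and cannot hurt the target. These last leaves can thus be treated like old
items. Every other leaf is then free to be deleted, and the inequalities of
the theorem are read off from the number of free leaves.

Our contribution is this proof. The theorem is due to \citet{zhao2026}, and
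exchange arguments of this kind are classical
(Section~\ref{sec:related-work}). The proof, in
Appendix~\ref{app:main-proof}, relies on no outside result.

\section{Problem Formulation}
\label{sec:formulation}

We use the model and notation of \citet{zhao2026}. Identifiers are the leaves
of a finite tree $\mathcal Z=\Sigma_1\times\cdots\times\Sigma_L$, with
$L\ge2$, and $D(p)$ is the set of leaves extending a prefix $p$. Old items
keep their leaves, which form a set $O$; all other leaves are \emph{new}.
A \emph{catalog} is a set $A$ of occupied leaves with
$O\subseteq A\subseteq\mathcal Z$. A \emph{legal assignment} maps the new
items bijectively onto $A\setminus O$. A prefix $p$ is \emph{eligible} if
$D(p)$ meets $A$, and \emph{old} if $D(p)$ meets $O$. Old prefixes are always
eligible.

\paragraph{Constrained decoding.}
Fix the generator, the encoded history, a beam width $W$ and a cutoff
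$1\le K\le W$. At each depth, the decoder state totally orders the one-token
extensions of its beam, by score with a fixed rule for ties. This order may
depend on the entire state; the catalog acts only as a mask. The next beam
lists the first $W$ eligible extensions, or all of them if there are fewer.
This list and the current state determine the next state. The output
Top-$K$ consists of the first $K$ members of the beam at depth $L$.

\paragraph{States after a common prefix.}
Suppose that every catalog produces the same state at depth $L-2$, with a
beam of $W$ old prefixes. Its ordered set $E$ of extensions is then
independent of the catalog and contains at least $W$ old prefixes. Fix a beam
$S$ at depth $L-1$ that some catalog produces, and say that such catalogs
\emph{reach} $S$. The beam $S$ determines the decoder state, and hence the
order on its extensions, called its \emph{terminal children}.

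Let $F_S$ consist of the members of $E\setminus S$ that precede the last
member of $S$. None is old, since it would then have been selected. Put
\[
 Z_S=\mathcal Z\setminus\bigcup_{e\in F_S}D(e),\qquad
 \mathcal G_S=\{D(s):s\in S\text{ is not old}\},
\]
and write $C_S=|Z_S\setminus O|$ and $r_S=|\mathcal G_S|$. The members of
$\mathcal G_S$ are the \emph{support groups}. Distinct prefixes of equal
length have disjoint sets of leaves. Thus $Z_S$ contains $O$ and all terminal
children, and the groups are disjoint, nonempty sets of new terminal children.

\paragraph{Targets and repairs.}
Fix a new terminal child $y$. Its \emph{outrankers} are the terminal children
that precede it, whether occupied or not. Let $R_S(y)-1$ be their number,
$a_S(y)$ the number of old ones, and $g_S(y)$ the number of groups consisting
entirely of outrankers. Set $\delta_S(y)=0$ if some group contains $y$, and
$\delta_S(y)=1$ otherwise. An \emph{$m$-item repair} is a catalog with exactly
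$m$ new leaves that reaches $S$ and returns $y$ in Top-$K$.

\section{Exact Feasibility and Constructive Repair}
\label{sec:feasibility}

We state the theorem, describe the reduction behind its proof, and then
remove the common-prefix assumption.

\subsection{The feasible interval}

\begin{theorem}[Repair feasibility; \citealp{zhao2026}, Theorem 1]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] The catalogs reaching $S$ are the sets $A$ with
$O\subseteq A\subseteq Z_S$ that meet every support group.
\item[(ii)] There is an $m$-item repair if and only if
\begin{equation}
 a_S(y)+g_S(y)<K,\qquad
 r_S+\delta_S(y)\le m\le C_S-\max\{0,R_S(y)-K\}.
 \label{eq:interval}
\end{equation}
In that case one can write down a repair, together with a legal assignment
that places any designated new item at $y$.
\end{enumerate}
\end{theorem}
The proof appears in Appendix~\ref{app:main-proof}, and
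Appendix~\ref{app:example} traces it on a twelve-leaf tree.

\subsection{Fixing the last leaves}

The proof of (ii) rests on a single set, which depends on neither $m$ nor $K$:
\begin{equation}
 P=O\cup\{y\}\cup\{\text{the last leaf of }G: G\in\mathcal G_S,\ y\notin G\}.
 \label{eq:pinned}
\end{equation}
Every repair can be exchanged for one of the same size that contains $P$.
The two sums in~\eqref{eq:interval} describe this set: it has
$r_S+\delta_S(y)$ new leaves and $a_S(y)+g_S(y)$ outrankers. Since $P$
already meets every group, what remains is to delete $C_S-m$ leaves of
$Z_S\setminus P$, at least $R_S(y)-K$ of them outrankers. The conditions
in~\eqref{eq:interval} say that such leaves are available.

\paragraph{Which steps are removed?}
The proof of \citet[Appendix A.6.1]{zhao2026} is elementary and has four
stages for (ii). It first distinguishes groups that contain $y$, groups with
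another non-outranker, and groups with outrankers only, and derives one lower
bound on $m$ and two on the number of occupied outrankers. It combines the
latter into the rank bound $1+a_S(y)+\max\{g_S(y),m-1-t\}$, where $t$ counts
the new non-outrankers in $Z_S\setminus\{y\}$. A support-then-pad construction
attains this bound at every admissible $m$. Finally, the auxiliary counts are
eliminated to obtain~\eqref{eq:interval}.

Here the exchange and the count are both equivalences, so no lower bound has
to be matched by a construction. There is no optimal-rank formula to establish
and invert, and a group is handled in the same way wherever it lies relative
to $y$. The saving is confined to (ii). Part (i) unwinds the definition of
beam search in both proofs, and our witness is one of those that the original
construction can output.

\subsection{Branching at any depth}

\citet{zhao2026} list repair beyond the common-prefix setting as a further
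direction. For a prescribed run of the decoder, the same proof covers it.
Drop the common-prefix assumption, and let $S=(S_1,\ldots,S_{L-1})$ be a
sequence of beams produced by some catalog, starting from the root beam $S_0$.
Call their members \emph{selected}. Reaching $S$ now means producing the whole
sequence, and the terminal children are the extensions of $S_{L-1}$.

Let $F_S$ collect, for $1\le d<L$, the unselected extensions of $S_{d-1}$ that
precede the last member of $S_d$; if $|S_d|<W$, take all unselected extensions
of $S_{d-1}$. Define $Z_S$ from $F_S$ as before. The support groups are the
sets $D(s)\cap Z_S$, where $s$ is selected, is not old, and has no selected
proper extension. All other definitions are unchanged.

\begin{proposition}[Repair along a prescribed run]
\label{prop:run}
With these definitions, Theorem~\ref{thm:main} holds without the
common-prefix assumption.
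\end{proposition}
The proof appears in Appendix~\ref{app:run-proof}.

\section{Related Work}
\label{sec:related-work}

\paragraph{Identifier repair and beam survival.}
The model, the quantities in~\eqref{eq:interval} and Theorem~\ref{thm:main}
come from \citet{zhao2026}, who also minimize leaf replacement by an integral
flow. For a fixed catalog, \citet{chen2027} characterize the survival of a
target by its largest gap to the pruning boundary and train against that gap.
This note concerns only the feasibility theorem, in which the generator is
fixed and the catalog varies.

\paragraph{Exchange arguments.}
\citet{gale1968} showed that a matroid on a totally ordered set has a basis
that is optimal in every coordinate. Taking the last leaf of each group is the
partition-matroid case of that principle. We use it as a normalization and
verify the one exchange that is needed directly.

\paragraph{Ranking over possible worlds.}
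\citet{karlas2020} test whether a nearest-neighbor prediction is certain by
choosing an extreme candidate from each block of an incomplete dataset.
\citet{feng2023} bound the ranks that a tuple can take over uncertain data.
The set $P$ plays the part of such an extreme world, from which catalogs of a
prescribed size are then obtained.

\section{Discussion and Conclusion}
\label{sec:conclusion}

The interaction between prefix support and terminal ranking is settled by
keeping the last leaf of each support group. The feasible interval then
follows by counting deletions, whether the beam branches late or early.
These statements concern one query and one prescribed state or run. They do
not shorten the search over states, or produce an assignment shared by
several queries.

\subsection*{AI use statement}
This note was written by an AI system. Its proofs have not been checked with a
proof assistant.

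\subsection*{Reproducibility statement}
No experiments are reported. Sections~\ref{sec:formulation}
and~\ref{sec:feasibility} and Appendix~\ref{app:proofs} contain everything
needed to verify the results.

\appendix

\section{Proofs}
\label{app:proofs}

Throughout, we omit the subscript $S$ and the argument $y$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main-proof}

The first $W$ eligible members of $E$ form $S$ exactly when every member of
$S$ is eligible and no member of $F$ is. For a catalog $A$, the first
condition says that $A$ meets every group, and the second that $A\subseteq Z$.
This proves (i). A repair is therefore a set $A$ with
$O\cup\{y\}\subseteq A\subseteq Z$ that meets every group and omits at least
$R-K$ of the $R-1$ outrankers.

\paragraph{The exchange.}
Suppose that a repair omits the last leaf of a group not containing $y$. It
then occupies an earlier leaf of that group; replace this leaf by the last
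one. The resulting subset of $Z$ has the same size, contains $O\cup\{y\}$,
meets every group and has no more outrankers than before. Doing this for each
such group shows that an $m$-item repair exists if and only if there is one
containing the set $P$ of~\eqref{eq:pinned}.

\paragraph{The count.}
The set $P$ meets every group and has $r+\delta$ new leaves. It has $a+g$
outrankers, because the last leaf of a group precedes $y$ exactly when the
whole group does. So the $m$-item repairs containing $P$ are precisely the
sets $Z\setminus X$, where $X$ consists of $C-m$ of the $C-r-\delta$ leaves in
$Z\setminus P$ and includes at least $R-K$ of the $R-1-a-g$ outrankers among
them. Choosing outrankers first, we see that such an $X$ exists if and only if
\[
 0\le C-m\le C-r-\delta,\qquad R-K\le C-m,\qquad R-K\le R-1-a-g.
\]
These are the inequalities~\eqref{eq:interval}. For the assignment, place the
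designated item at $y$ and the other $m-1$ new items at the remaining new
leaves of $Z\setminus X$, in any order. \qed

\subsection{Proof of Proposition~\ref{prop:run}}
\label{app:run-proof}

Catalogs that produce $S_1,\ldots,S_{d-1}$ share the state at depth $d-1$, and
so order its extensions identically. By induction on $d$, a catalog $A$
reaches $S$ exactly when every selected prefix is eligible and no member of
$F$ is. The second condition says that $A\subseteq Z$. In the first, old
prefixes can be ignored. So can a prefix that is not old and has a selected
proper extension: a longest such extension is not old either, and its
eligibility implies that of the prefix. The remaining prefixes are those
defining the groups, which proves (i).

Since some catalog reaches $S$, part (i) shows that $O\subseteq Z$ and that the
groups are nonempty. They contain only new leaves, and they are disjoint
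because none of their defining prefixes extends another. Each terminal child
lies in $Z$, as its prefixes of lengths $1,\ldots,L-1$ are all selected. List
the other leaves of $Z$ after the terminal children, in any order. Every group
now has a last leaf, and the leaves preceding $y$ are still exactly its
outrankers. The exchange and the count apply word for word. \qed

\section{A Worked Example}
\label{app:example}

Take $\mathcal Z=\{0,1\}\times\{0,1\}\times\{0,1,2\}$, $O=\{000,100\}$ and
$W=K=2$. Both prefixes of length one are old, so the first beam is common to
all catalogs. Let their extensions be ordered $01,11,00,10$, and choose
$S=(01,00)$. Then $F_S=\{11\}$, $C_S=7$, and the only group is $D(01)$. Let
the terminal order be
\[
 010,\quad 011,\quad 012,\quad 001,\quad 000,\quad 002,
\]
with target $y=001$. Thus $R_S(y)=4$, $a_S(y)=0$ and
$g_S(y)=\delta_S(y)=1$.

The exchange turns the repair $O\cup\{001,010\}$ into $P=O\cup\{001,012\}$.
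Five leaves lie in $Z_S\setminus P$. The outrankers $010$ and $011$ must both
be deleted, while each of $002$, $101$ and $102$ may stay or go. Repairs
therefore exist exactly for $2\le m\le5$, in agreement
with~\eqref{eq:interval}.

\end{document}
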